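\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\qp}{q^{\mathrm{pool}}}
\newcommand{\qs}{q^{\mathrm{sep}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{A Short Proof of the Error Bounds for\\ Synthetic Controls with Staggered Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a policy reaches different units on different dates, a synthetic control can be judged by its fit to each treated unit or by its fit to their average. Ben-Michael, Feller, and Rothstein bound the estimation error in terms of both, with one proof for an autoregressive model and a longer one for a linear factor model. We obtain both bounds from a single short argument. The two models satisfy the same forecasting identity, and Jensen's inequality for the hyperbolic cosine controls its random terms. The argument needs no formula for the factor loadings, no maximal inequality, and no analysis of the dependence between synthetic controls. It also gives a smaller approximation error. Two of the original hypotheses, the normalization of the factors and the independence of the weights in the autoregressive model, must be read in the sense in which the original proofs use them. We show by counterexample that their literal readings do not suffice.
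\end{abstract}

\section{Introduction}

Many policies spread across jurisdictions over a period of years. The synthetic control method \citep[SCM;][]{ADH} evaluates such a policy by comparing each adopter with a weighted average of units that remain untreated. \citet{BFR}, henceforth BFR, show that the error for the average effect is governed by two kinds of pre-treatment imbalance, pooled and unit-specific. These bounds, their Theorems 1 and 2, are the basis for partially pooled SCM.\footnote{Theorem numbers and statements refer to arXiv:1912.03290, in the version dated January 2021.}

The original argument takes the two outcome models in turn. For the autoregressive model, it expands the error and bounds a sum of overlapping donor averages. For the factor model, it solves for the loadings, repeats the expansion, and treats the pre-treatment noise of treated units and of donors separately. The donor part uses H\"older's inequality and a tail bound for sub-Gaussian maxima.

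In this paper, we prove one theorem that contains both bounds. Two observations keep the proof short. First, a factor model is an autoregression with a moving-average term, so one expansion serves for both models. Second, the random terms in that expansion are controlled by means and root mean squares. Jensen's inequality moves the hyperbolic cosine inside either kind of average, however its terms depend on one another. We can therefore handle one synthetic control at a time and finish with Markov's inequality. The proof takes less than a page (Appendix~\ref{app:main}) and cites no concentration result. It improves the factor $M^2F(3\delta+2\sqrt{\log NJ})$ in BFR's approximation error to $M\sqrt F\sqrt{2\delta^2+4\log N}$.

Two hypotheses need care, because BFR's statements are false on their most literal reading. Their factor model bound normalizes the spectral norm of a matrix whose \emph{smallest} singular value is what the proof requires. We prove a bound with no normalization, and recover theirs when the smallest singular value is at least one. Both of their bounds also assume that each weight vector is independent of the noise at its own evaluation date, while the proofs treat the whole weight matrix as fixed. We prove the factor model bound under the weaker, printed condition. For the autoregressive bound, we obtain the stated probability if the weights are jointly independent of the evaluation-date noise, or if each is fitted before its own adoption date. Under the printed condition alone we obtain twice the stated failure probability, and we show that the stated one is unattainable.

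\paragraph{Related work.}
The decomposition of SCM error into imbalance, over-fitting, and post-treatment noise goes back to \citet{ADH}. \citet{ASCM} turn it into finite-sample bounds for one treated unit, and \citet{Sun} do so for several outcomes. We use the same decomposition, together with BFR's split of the imbalance into a mean and deviations from it. \citet{Gug} states a related bound for an intercept-shifted estimator under different assumptions. We know of no other proof of BFR's two theorems. Lower bounds on the smallest eigenvalue of the factor Gram matrix appear in \citet{ADH} and \citet{Sun}. The constant $\kappa$ below is the leverage of \citet{Spruk}, who stresses that good fit is uninformative when this matrix is nearly singular.

Our tools are classical. A linearly predictable signal plus white noise is an ARMA process with matching coefficients \citep{UC}, and the related device in panel data is quasi-differencing \citep{HNR}. The use of $\cosh$ in tail bounds and supermartingales follows \citet{Pinelis}. Bounding a data-dependent mixture of exponentials by their sum is the idea behind the usual maximal inequality \citep[Section 2.5]{BLM}.

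\paragraph{Motivating example: Unit fixed effects.}
Suppose that untreated outcomes are $\phi_i+\eps_{it}$. A unit's post-period outcome then equals its pre-period mean outcome, plus its post-period noise, minus its pre-period mean noise. This is an autoregression with one extra term, and $\phi_i$ does not appear in it. With several factors, the only change is that the pre-period mean becomes a weighted sum.

\paragraph{Paper roadmap.}
Section~\ref{sec:prelim} sets out the models. Section~\ref{sec:error} states the general bound and derives BFR's two bounds from it. Section~\ref{sec:ext} treats weights and adoption dates that are chosen sequentially, and Section~\ref{sec:disc} concludes. The appendix contains the counterexamples and the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup and notation}

There are $N$ units and $T$ periods. Unit $i$ adopts treatment at time $T_i$. Units $j=1,\dots,J$ are eventually treated, and the others have $T_i=\infty$. As in BFR's proofs, we hold adoption times and model coefficients fixed; if they are random, the assumptions are to be read conditionally on them. Section~\ref{sec:ext} relaxes this. Let $Y_{it}$ be the observed outcome and $y_{it}=Y_{it}(\infty)$ the potential outcome under no treatment.

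\begin{assumption}[No anticipation]\label{a:ant}
$Y_{it}=y_{it}$ whenever $t<T_i$.
\end{assumption}

Vector norms are Euclidean, and $\avg{x_j}=J^{-1}\sum_{j=1}^Jx_j$ denotes an average over treated units. Fix a number of lags $L<\min_jT_j$. The outcomes of unit $i$ in the window before $j$ adopts are
\[
y_i^{(j)}=(y_{i,T_j-1},\dots,y_{i,T_j-L})\in\R^L .
\]

\subsection{Estimands}

Fix an event time $k\ge0$, and call $t_j=T_j+k\le T$ the \emph{evaluation date} of unit $j$. The target is the average effect on the treated,
\[
\ATT_k=\avg{Y_{jt_j}-y_{jt_j}}.
\]

\subsection{Restrictions on the data generating process}

\begin{assumption}[Noise]\label{a:noise}
The variables $\eps_{it}$ are independent and sub-Gaussian with scale $\sigma>0$, meaning that $\E e^{\lambda\eps_{it}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{assumption}

Multiplying moment generating functions shows that a linear combination of distinct noise terms, with fixed coefficient vector $a$, has scale $\sigma\|a\|$. We write $\eps_{\cdot t}=(\eps_{1t},\dots,\eps_{Nt})$ and define $\eps_i^{(j)}$ in the same way as $y_i^{(j)}$. Assumptions~\ref{a:ant} and~\ref{a:noise} are in force throughout. BFR study two outcome models.

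\begin{assumption}[Outcome models]\label{a:model}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Autoregressive:} $y_{it}=\sum_{\ell=1}^L\rho_{t\ell}\,y_{i,t-\ell}+\eps_{it}$.
\item[(b)] \emph{Linear factor:} $y_{it}=\phi_i\cdot\mu_t+\eps_{it}$, where $\phi_i,\mu_t\in\R^F$ and $\max_t\|\mu_t\|_\infty\le M$.
\end{enumerate}
\end{assumption}

\section{Estimation error under staggered adoption}\label{sec:error}

\subsection{Weights and measures of balance}

Each treated unit has a possibly random weight vector $\hat\gamma_j\in\R^N$. Its entries $\hat\gamma_{ij}$ are non-negative, sum to one, and vanish unless $T_i>t_j$. This covers BFR's donor pools. Put $\hat\Gamma=[\hat\gamma_1,\dots,\hat\gamma_J]$, with Frobenius norm $\|\hat\Gamma\|_F$. The estimator and the pre-treatment gaps are
\[
\widehat{\ATT}_k=\avg{Y_{jt_j}-\sum_i\hat\gamma_{ij}Y_{it_j}},
\qquad
r_j=y_j^{(j)}-\sum_i\hat\gamma_{ij}\,y_i^{(j)} .
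\]
The pooled and unit-specific imbalances are
\[
\qp=\frac{\|\avg{r_j}\|}{\sqrt L},
\qquad
\qs=\sqrt{\frac{\avg{\|r_j\|^2}}{L}} .
\]
We distinguish two independence conditions on the weights.

\begin{assumption}[Weights]\label{a:w}\leavevmode
\begin{enumerate}
\item[(a)] For each $j$, the vector $\hat\gamma_j$ is independent of $\eps_{\cdot t_j}$.
\item[(b)] The matrix $\hat\Gamma$ is independent of $(\eps_{\cdot t_1},\dots,\eps_{\cdot t_J})$.
\end{enumerate}
\end{assumption}

Condition (a) is the one printed in BFR's theorems. Condition (b) is stronger, and justifies treating $\hat\Gamma$ as a constant in the noise term, as their proofs do.

\subsection{Error bounds}

Our main result uses the outcome model only through one identity.

\begin{theorem}\label{thm:main}
Suppose that fixed vectors $b_j,c_j\in\R^L$ satisfy
\begin{equation}\label{eq:arma}
y_{it_j}=b_j\cdot y_i^{(j)}+\eps_{it_j}-c_j\cdot\eps_i^{(j)}
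\qquad\text{for all } i\le N,\ j\le J.
\end{equation}
Let $\bar b=\avg{b_j}$, $S_b^2=\avg{\|b_j-\bar b\|^2}$, and $c=\max_j\|c_j\|$. Under Assumption~\ref{a:w}(a), for every $\delta>0$,
\[
\bigl|\widehat{\ATT}_k-\ATT_k\bigr|\le
\underbrace{\sqrt L\,\|\bar b\|\,\qp+\sqrt L\,S_b\,\qs}_{\text{fit}}
+\underbrace{\sigma c\sqrt{2\delta^2+4\log N}}_{\text{approximation error}}
+\underbrace{\frac{\delta\sigma}{\sqrt J}\bigl(1+\|\hat\Gamma\|_F\bigr)}_{\text{noise}}
\]
with probability at least $1-6e^{-\delta^2/2}$. The constant $6$ becomes $4$ if either $c=0$ or Assumption~\ref{a:w}(b) holds, and becomes $2$ if both do.
\end{theorem}

Each of BFR's bounds now follows from a choice of $b_j$ and $c_j$.

\subsubsection{Autoregressive model}

At $k=0$, Assumption~\ref{a:model}(a) gives \eqref{eq:arma} with $b_j=\rho_{T_j}$ and $c_j=0$. Write $\bar\rho=\avg{\rho_{T_j}}$ and $S_\rho^2=\avg{\|\rho_{T_j}-\bar\rho\|^2}$.

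\begin{corollary}[BFR, Theorem 1]\label{cor:ar}
Under Assumptions~\ref{a:model}(a) and~\ref{a:w}(b), with probability at least $1-2e^{-\delta^2/2}$,
\begin{equation}\label{eq:ar}
\bigl|\widehat{\ATT}_0-\ATT_0\bigr|\le
\sqrt L\,\|\bar\rho\|\,\qp+\sqrt L\,S_\rho\,\qs
+\frac{\delta\sigma}{\sqrt J}\bigl(1+\|\hat\Gamma\|_F\bigr).
\end{equation}
With Assumption~\ref{a:w}(a) in place of~\ref{a:w}(b), the probability is at least $1-4e^{-\delta^2/2}$.
\end{corollary}

Appendix~\ref{app:indep} shows that this last $4$ cannot be replaced by $2$.

\subsubsection{Linear factor model}

Let $\Omega_j\in\R^{L\times F}$ have rows $\mu_{T_j-1}',\dots,\mu_{T_j-L}'$, and suppose that it has full column rank. Following BFR, set
\[
P^{(j)}=\sqrt L\,(\Omega_j'\Omega_j)^{-1}\Omega_j',\qquad
\bar\mu_k=\avg{P^{(j)\prime}\mu_{t_j}},\qquad
S_k^2=\avg{\|P^{(j)\prime}\mu_{t_j}-\bar\mu_k\|^2}.
\]
Take $b_j=c_j=P^{(j)\prime}\mu_{t_j}/\sqrt L$. Then $\Omega_j'b_j=\mu_{t_j}$, so
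\[
b_j\cdot\bigl(y_i^{(j)}-\eps_i^{(j)}\bigr)=b_j\cdot\Omega_j\phi_i=\mu_{t_j}\cdot\phi_i=y_{it_j}-\eps_{it_j},
\]
which is \eqref{eq:arma}. Here $c=\kappa/\sqrt L$, where $\kappa^2=\max_j\mu_{t_j}'(\Omega_j'\Omega_j/L)^{-1}\mu_{t_j}$.

\begin{corollary}[BFR, Theorem 2, sharpened]\label{cor:lfm}
Under Assumptions~\ref{a:model}(b) and~\ref{a:w}(a), if each $\Omega_j$ has full column rank, then with probability at least $1-6e^{-\delta^2/2}$,
\[
\bigl|\widehat{\ATT}_k-\ATT_k\bigr|\le
\|\bar\mu_k\|\,\qp+S_k\,\qs
+\frac{\sigma\kappa}{\sqrt L}\sqrt{2\delta^2+4\log N}
+\frac{\delta\sigma}{\sqrt J}\bigl(1+\|\hat\Gamma\|_F\bigr).
\]
\end{corollary}

BFR's bound is the same except for its third term, which is
\begin{equation}\label{eq:bfr}
\frac{\sigma M^2F}{\sqrt L}\Bigl(3\delta+2\sqrt{\log NJ}\Bigr).
\end{equation}
Since $\sqrt{2\delta^2+4\log N}\le\sqrt2\,\delta+2\sqrt{\log N}$, Corollary~\ref{cor:lfm} implies their bound whenever $\kappa\le M^2F$. That is exactly the inequality their proof invokes. It holds when all singular values of each $\Omega_j/\sqrt L$ are at least one, and in particular under the usual normalization $\Omega_j'\Omega_j/L=I$. Indeed, in that case $\kappa\le\max_j\|\mu_{t_j}\|\le M\sqrt F$, and $M\ge1$ because the diagonal entries of $\Omega_j'\Omega_j/L$ lie in $[1,M^2]$.

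BFR write their normalization as $\|\Omega_j/\sqrt L\|_2=1$. If this constrains only the largest singular value, Corollary~\ref{cor:lfm} still holds, but the bound with \eqref{eq:bfr} is false (Appendix~\ref{app:norm}).

\section{Extensions}\label{sec:ext}

BFR motivate their independence condition by noting that each $\hat\gamma_j$ is fitted to outcomes from before $T_j$. Such weights satisfy Assumption~\ref{a:w}(a), so Corollary~\ref{cor:lfm} covers them. They need not satisfy Assumption~\ref{a:w}(b), since a late adopter's window can contain an early adopter's evaluation date. The autoregressive bound nevertheless keeps its constant $2$, even if adoption dates respond to past outcomes.

\begin{proposition}\label{prop:seq}
Let Assumption~\ref{a:model}(a) hold. Allow the treated units and their adoption dates to be random, with their number $J$ fixed. Suppose that there is a filtration $(\mathcal F_t)$ such that
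\begin{enumerate}
\item[(i)] $\eps_{\cdot t}$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$;
\item[(ii)] the cohort $C_t=\{j:T_j=t\}$ and the weights of its members are $\mathcal F_{t-1}$-measurable.
\end{enumerate}
Then \eqref{eq:ar} holds with probability at least $1-2e^{-\delta^2/2}$, even with $1+\|\hat\Gamma\|_F$ reduced to $(1+\|\hat\Gamma\|_F^2)^{1/2}$.
\end{proposition}

Treating $\hat\Gamma$ as a constant is not valid in this setting, so the proposition goes beyond the original argument. It is not needed for Section~\ref{sec:error}. Appendix~\ref{app:J} shows why $J$ must be fixed.

\section{Discussion}\label{sec:disc}

The autoregressive and factor model bounds are the cases $c_j=0$ and $c_j=b_j$ of one inequality. The mean and spread of the forecast coefficients $b_j$ set the relative importance of pooled and unit-specific fit. The moving-average coefficients $c_j$ set the cost of over-fitting.

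One limitation is shared with the original theorems. Partially pooled weights are fitted jointly, so $\hat\gamma_j$ can depend on $\eps_{\cdot t_j}$ through a later adopter's window. Assumption~\ref{a:w}(a) may then fail. Bounding the effect of this dependence is a natural next step.

\appendix

\section{Additional theoretical results}

These examples justify our reading of BFR's hypotheses. The proofs do not use them. In each, $k=0$ and $\sigma=1$.

\subsection{The largest singular value is not enough}\label{app:norm}

Take $J=1$, $L=F=2$, and standard normal noise. For $0<\eta\le1$, let $\Omega_1=\sqrt2\,\mathrm{diag}(1,\eta)$ and $\mu_{T_1}=(0,1)$. Then $\Omega_1$ is non-singular, $\Omega_1/\sqrt L$ has spectral norm one, and we can take $M=\sqrt2$. Give the treated unit loadings $(0,1/\eta)$ and the donors zero loadings. No outcome in the pre-treatment window depends on $\eta$.

Fix enough donors that $y_1^{(1)}$ lies in the convex hull of their pre-treatment vectors with probability at least $1/2$. Let $\hat\gamma_1$ be the minimizer of $\|r_1\|$ with least norm. On that event $\qp=\qs=0$, so BFR's bound stays bounded as $\eta\to0$. The error, however, is $1/\eta$ plus a variable that does not depend on $\eta$. At $\delta=3$, the limiting failure probability is therefore at least $1/2>6e^{-9/2}$.

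\subsection{Assumption~\ref{a:w}(a) does not give the constant 2}\label{app:indep}

Take $L=1$, $\rho_t=0$, $T_j=j+1$, and $n$ never-treated donors. Treated units have fair random signs as noise. Donor noise equals $5$ or $-5$, each with probability $p/2$, and is otherwise zero, where $p=1.9e^{-12.5}$.

Both laws have scale one. For the donors this means $p(\cosh5\lambda-1)\le e^{\lambda^2/2}-1$ for $\lambda\ge0$. If $\lambda\ge2.5$, the left side is at most $\frac p2e^{5\lambda}\le0.95e^{\lambda^2/2}\le e^{\lambda^2/2}-1$. If $\lambda\le2.5$, it is at most $0.95(\lambda/2.5)^2\le\lambda^2/2$, because $(\cosh5\lambda-1)/\lambda^2$ is increasing.

Draw a rank $Q$ uniformly from $\{1,\dots,n\}$, independently of the noise. Let $I_j$ be the donor whose noise has rank $Q$ at date $T_j$, breaking ties by index. Let $\mathcal A=\{|\sum_j\eps_{jT_j}|>5\sqrt J\}$. On $\mathcal A$, make every $\hat\gamma_j$ uniform over the $n$ donors. Off $\mathcal A$, let $\hat\gamma_j$ put all its weight on $I_j$.

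These weights satisfy Assumption~\ref{a:w}(a). Given all the noise, $I_j$ is uniform. The event $\mathcal A$ involves $\eps_{\cdot T_j}$ only through one sign and is unchanged when all signs are reversed, so it is independent of $\eps_{\cdot T_j}$. Hence the pair $(\mathbf 1_{\mathcal A},I_j)$, which determines $\hat\gamma_j$, is independent of $\eps_{\cdot T_j}$.

Set $\delta=4.999$ and $D=\sqrt J\,|\widehat{\ATT}_0-\ATT_0|$, so that \eqref{eq:ar} reads $D\le\delta(1+\|\hat\Gamma\|_F)$. Fix $J$ with $5(\sqrt J-1)>\delta(1+\sqrt J)$, and let $n\to\infty$.
\begin{itemize}
\item On $\mathcal A$, the norm $\|\hat\Gamma\|_F$ and the donor averages tend to zero in probability. The bound thus fails on all of $\mathcal A$ but a set of vanishing probability.
\item Let $\mathcal B$ be the event that the values $\eps_{I_jT_j}$ all equal $5$ or all equal $-5$. It is independent of $\mathcal A$, and $P(\mathcal B)\to p$ by the law of large numbers. On $\mathcal B\setminus\mathcal A$ we have $D\ge5(\sqrt J-1)$ and $\|\hat\Gamma\|_F=\sqrt J$, so the bound fails.
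\end{itemize}
The limiting failure probability is at least $p+(1-p)P(\mathcal A)$. As $J\to\infty$, the central limit theorem gives $P(\mathcal A)\to P(|N(0,1)|>5)>0.15e^{-12.5}$. For suitable $J$ and $n$, the failure probability therefore exceeds $2.04e^{-12.5}$, whereas $2e^{-\delta^2/2}<2.02e^{-12.5}$.

\subsection{The number of adopters cannot be chosen from the data}\label{app:J}

Take $L=1$, $\rho_t=0$, standard normal noise, and uniform weights on $n$ never-treated donors. Let units adopt one per period. Stop at the first $J$ for which $|\sum_{j\le J}\eps_{jT_j}|>2\delta\sqrt J$, or at $J=m$. Each adoption decision uses only earlier noise. As $n\to\infty$, the donor terms vanish, and \eqref{eq:ar} fails when the threshold is crossed. By the law of the iterated logarithm, the crossing probability tends to one as $m\to\infty$.

\section{Proofs}

\subsection{Error bounds}\label{app:main}

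\begin{lemma}\label{lem:tail}
Let $s>0$ and $n\ge1$. If $\E\cosh(\lambda Z)\le ne^{\lambda^2s^2/2}$ for all $\lambda>0$, then $|Z|\le s\sqrt{\delta^2+2\log n}$ except with probability at most $2e^{-\delta^2/2}$.
\end{lemma}

\begin{proof}
Put $x=\sqrt{\delta^2+2\log n}$ and $\lambda=x/s$. By Markov's inequality,
\[
P(|Z|>sx)\le ne^{x^2/2}/\cosh(x^2)\le2ne^{-x^2/2}=2e^{-\delta^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Donors for $j$ are untreated at $t_j$, so the error is $\avg{y_{jt_j}-\sum_i\hat\gamma_{ij}y_{it_j}}$. Put $U_{ij}=c_j\cdot(\eps_i^{(j)}-\eps_j^{(j)})$. Since the weights sum to one, substituting \eqref{eq:arma} gives
\begin{equation}\label{eq:split}
\widehat{\ATT}_k-\ATT_k=\avg{b_j\cdot r_j}
+\underbrace{\avg{\textstyle\sum_i\hat\gamma_{ij}U_{ij}}}_{A}
+\underbrace{\avg{\eps_{jt_j}-\hat\gamma_j\cdot\eps_{\cdot t_j}}}_{B}.
\end{equation}

\emph{Fit.} By Cauchy--Schwarz,
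\begin{equation}\label{eq:fit}
|\avg{b_j\cdot r_j}|=\bigl|\bar b\cdot\avg{r_j}+\avg{(b_j-\bar b)\cdot r_j}\bigr|
\le\sqrt L\,\|\bar b\|\,\qp+\sqrt L\,S_b\,\qs .
\end{equation}

\emph{Approximation error.} If $c=0$, then $A=0$. Otherwise each $U_{ij}$ has scale $\sqrt2\,\sigma c$. Jensen's inequality and $\hat\gamma_{ij}\le1$ give
\[
\E\cosh(\lambda A)\le\avg{\textstyle\sum_i\E\cosh(\lambda U_{ij})}\le Ne^{\lambda^2\sigma^2c^2}.
\]

\emph{Noise.} The variable $Z_0=\sqrt J\avg{\eps_{jt_j}}$ has scale $\sigma$. So does each $Z_j=\hat\gamma_j\cdot\eps_{\cdot t_j}/\|\hat\gamma_j\|$, by conditioning on $\hat\gamma_j$. With $G=\|\hat\Gamma\|_F$ and $W=\avg{Z_j^2}^{1/2}$, Cauchy--Schwarz gives
\[
|B|\le\bigl(|Z_0|+GW\bigr)/\sqrt J .
\]
The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex on $[0,\infty)$, being a power series with non-negative coefficients. Hence
\[
\E\cosh(\lambda W)\le\avg{\E\cosh(\lambda Z_j)}\le e^{\lambda^2\sigma^2/2}.
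\]

\emph{Conclusion.} By Lemma~\ref{lem:tail}, each of the inequalities
\[
|A|\le\sigma c\sqrt{2\delta^2+4\log N},\qquad|Z_0|\le\delta\sigma,\qquad W\le\delta\sigma
\]
fails with probability at most $2e^{-\delta^2/2}$, and the first never fails if $c=0$. Together they give the bound.

Under Assumption~\ref{a:w}(b), the $\cosh$ bounds for $Z_0$ and $W$ hold conditionally on $\hat\Gamma$. By convexity the same bound holds for $(|Z_0|+GW)/(1+G)$. One use of Lemma~\ref{lem:tail} on this variable then replaces the last two, which saves $2e^{-\delta^2/2}$.
\end{proof}

\subsection{Sequential weights}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
Equations \eqref{eq:split} and \eqref{eq:fit} hold for every realization, with $A=0$, so it remains to bound $B$. Let $e_j$ be the $j$th coordinate vector in $\R^N$, and put
\[
a_t=\sum_{j\in C_t}(e_j-\hat\gamma_j),\qquad
H_t=\sum_{s\le t}a_s\cdot\eps_{\cdot s},\qquad
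R_t=\Bigl(1+\sum_{j:\,T_j\le t}\|\hat\gamma_j\|^2\Bigr)^{1/2}.
\]
Then $B=H_T/J$. Members of a cohort are not donors for one another, so
\[
\|a_t\|^2=|C_t|+\Bigl\|\sum_{j\in C_t}\hat\gamma_j\Bigr\|^2\le|C_t|\,R_t^2 .
\]
Both $a_t$ and $R_t$ are $\mathcal F_{t-1}$-measurable, and $R_t\ge R_{t-1}$. Therefore
\[
\E\Bigl[\cosh\frac{\lambda H_t}{R_t}\Bigm|\mathcal F_{t-1}\Bigr]
\le e^{\lambda^2\sigma^2|C_t|/2}\cosh\frac{\lambda H_{t-1}}{R_t}
\le e^{\lambda^2\sigma^2|C_t|/2}\cosh\frac{\lambda H_{t-1}}{R_{t-1}} .
\]
Thus $\cosh(\lambda H_t/R_t)\exp\bigl(-\tfrac12\lambda^2\sigma^2\sum_{s\le t}|C_s|\bigr)$ is a supermartingale starting at one. Since $\sum_t|C_t|=J$, we get $\E\cosh(\lambda H_T/R_T)\le e^{\lambda^2\sigma^2J/2}$. Lemma~\ref{lem:tail} gives $|B|\le\delta\sigma R_T/\sqrt J$ with probability at least $1-2e^{-\delta^2/2}$, and $R_T^2=1+\|\hat\Gamma\|_F^2$.
\end{proof}

\end{document}
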